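\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\textsf{LeGo-BiO}}

\title{A Short Convergence Proof for\\ Lower-Level Agnostic Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In lower-level (LL) agnostic bilevel optimization, the upper-level (UL) learner sees approximate solutions of the LL problem and nothing else about it.
Qiu, Khanduri and Liu introduced the \alg{} algorithm for this setting and proved deterministic and stochastic convergence theorems through nine lemmas and two potential-function arguments.
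In this paper, we derive both theorems from two short estimates and one telescoping sum.
The main observation is that each query point of a sweep differs from the \emph{previous} iterate in one coordinate, so a scalar estimate shows that \alg{} is an inexact gradient method with delay one.
The proof needs no potential function and no separate deterministic argument.
It covers every step size of the original theorems, with explicit constants that are no larger, and it removes the dimension dependence of the step-size restriction.
\end{abstract}

\section{Introduction}

A bilevel problem asks for an upper-level (UL) decision whose cost depends on how a lower-level (LL) problem responds to it:
\begin{equation}\label{eq:problem}
\min_{\x\in\mathbb{R}^{d_u}}\ \ell(\x)\triangleq f(\x,\y^*(\x))
\quad\text{s.t.}\quad
\y^*(\x)=\arg\min_{\y\in\mathbb{R}^{d_l}} g(\x,\y).
\end{equation}
Qiu, Khanduri and Liu~\cite{qkl} study Problem~\eqref{eq:problem} when the learner can differentiate $f$ but knows $g$ only through an approximate response $\bar\y(\x)$.
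Their algorithm, \alg{}, estimates the Jacobian of $\bar\y$ column by column, using the coordinates of the last step as finite-difference increments.
Their main results~\cite[Theorems~4.6 and~4.8]{qkl} bound the average of $\|\nabla\ell(\x_t)\|^2$ in the deterministic and stochastic settings.

The proof in~\cite{qkl} is, to our knowledge, the only one available.
After three supporting lemmas, it establishes in each setting a descent lemma, a recursion for the gradient error, and the decrease of a potential function that couples the two.
It also compares each of the $d_u$ query points with the current iterate $\x_t$.
Every comparison costs the length of a full step, and this forces a step size of order $d_u^{-1/2}$.

We compare the query points with $\x_{t-1}$ instead.
The $j$-th comparison then costs only the $j$-th coordinate of the step, so all of them together cost one step.
Since the gradient error is bounded by the last step and the oracle error alone, it need not be tracked by a potential and can be summed directly.
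This gives the following contributions.
\begin{itemize}
\item We give one self-contained proof of both theorems of~\cite{qkl}. It consists of a bias estimate, a variance estimate and a summation (Appendices~\ref{app:lemmas} and~\ref{app:proof}).
\item We recover the full step-size ranges and the explicit bounds of~\cite{qkl}, under the hypotheses used in the original proofs.
\item The same argument allows step sizes that do not shrink with $d_u$ or $d_l$, whereas~\cite{qkl} requires $\alpha=\mathcal{O}(\max\{d_u,d_l\}^{-1/2})$.
\end{itemize}

\section{Related Work}

Three lines of work bear on this paper, and we indicate what is taken from each.

\medskip\noindent{\bf 1) Bilevel Optimization from LL Responses:}
Sow, Ji and Liang~\cite{sow} combine UL gradients with a zeroth-order estimate of the response Jacobian.
Fischer and Paccagnan~\cite{fp} and Jiang and Bolognani~\cite{jb} do so for nonsmooth black-box responses.
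These methods use random perturbations, while the increments of \alg{} are set by its own trajectory.
The algorithm, the assumptions and the two theorems treated here are due to~\cite{qkl}.
We also keep two elementary steps of that paper and prove them again: the Lipschitz bound for $\y^*$, and the use of the integral form of a difference quotient to bound its size and variance~\cite[Lemmas~C.1 and~C.3]{qkl}.

\medskip\noindent{\bf 2) Biased and Delayed Gradient Methods:}
Summing the smoothness inequality is the standard route to nonconvex rates, both for unbiased gradients~\cite{gl} and for biased ones~\cite{as}.
Our summation follows the analysis of asynchronous stochastic gradient methods by Lian et al.~\cite[Theorem~1]{lian}, in which the negative squared-direction term pays for the error caused by the delay.
That theorem concerns unbiased estimates of old gradients and does not apply to \alg{}, so we borrow only the technique.

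\medskip\noindent{\bf 3) Finite-Difference Gradient Estimates:}
The error bound for forward differences is classical; see, e.g.,~\cite{berahas}.
We use it in vector form, which avoids the factor $d_l$ that arises from treating the components of $\bar\y$ separately.

\section{The \alg{} Algorithm}

We recall the method of~\cite{qkl}. It starts from given points $\x_{-1},\x_0$.
In sweep $t\ge0$, for each $j\in\{1,\dots,d_u\}$, it forms
\[
s_t^j=x_{t-1}^j-x_t^j,\qquad \widetilde\x_t^j=\x_{t-1}-s_t^j\e_j,
\]
where $\e_j$ is the $j$-th standard basis vector.
As in~\cite{qkl}, we suppose that $s_t^j\ne0$, so that the method is defined.

\paragraph{Deterministic pseudo-hypergradient.}
Let
\[
a_t^j=\big[\nabla_\x f(\widetilde\x_t^j,\bar\y(\widetilde\x_t^j))\big]_j,\qquad
v_t^j=\nabla_\y f(\widetilde\x_t^j,\bar\y(\widetilde\x_t^j)),\qquad
q_t^j=\frac{\bar\y(\x_{t-1})-\bar\y(\widetilde\x_t^j)}{s_t^j}.
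\]
The direction $\bh_t$ has coordinates $h_t^j=a_t^j+\langle q_t^j,v_t^j\rangle$, and the update is $\x_{t+1}=\x_t-\alpha\bh_t$.

\paragraph{Stochastic pseudo-hypergradient.}
Let $\widehat a_t^j$ and $\widehat v_t^j$ be mini-batch estimates of $a_t^j$ and $v_t^j$, taken at the same point.
Let $\widehat q_t^j$ be the quotient $q_t^j$ formed with sampled responses $\bar\y(\cdot\,;\mathcal B^y)$.
Then
\begin{equation}\label{eq:update}
\widehat h_t^j=\widehat a_t^j+\langle\widehat q_t^j,\widehat v_t^j\rangle,\qquad
\x_{t+1}=\x_t-\alpha\widehat\bh_t.
\end{equation}
Each sweep draws fresh batches, and $\E_t$ denotes expectation conditional on the earlier sweeps.
We continue to write $\bh_t$ for the noiseless direction computed from $\x_{t-1}$ and $\x_t$.
The deterministic method is the case of~\eqref{eq:update} in which all estimates are exact.

\section{Theoretical Performance Analysis}

We list the hypotheses, state a single bound for both settings, and read off the theorems of~\cite{qkl}.
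Throughout, $\ell^*=\inf\ell$ is finite, $\partial_j$ is the partial derivative in $x^j$, and $\bar\ell(\x)\triangleq f(\x,\bar\y(\x))$.

\subsection{Assumptions}

The four assumptions below correspond to Assumptions~4.1--4.4 of~\cite{qkl}, written in the form in which the proofs there use them.

\begin{assumption}[UL Objective]\label{as:ul}
The function $f$ is differentiable, $\|\nabla_\y f\|\le B_{f_y}$ everywhere, and for all $\x,\z$,
\begin{align}
\|\nabla\ell(\x)-\nabla\ell(\z)\|&\le L_f\big(\|\x-\z\|+\|\y^*(\x)-\y^*(\z)\|\big),\label{eq:lip1}\\
\|\nabla\ell(\x)-\nabla\bar\ell(\x)\|&\le L_f\|\y^*(\x)-\bar\y(\x)\|.\label{eq:lip2}
\end{align}
\end{assumption}

In~\cite{qkl}, the total gradient $\nabla_\x f+[\nabla_\x\y(\x)]^\top\nabla_\y f$ is assumed to be $L_f$-Lipschitz in $(\x,\y)$.
Inequalities~\eqref{eq:lip1} and~\eqref{eq:lip2} are the two instances of this condition invoked in Lemmas~C.1 and~D.2 of that paper.

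\begin{assumption}[LL Objective]\label{as:ll}
The LL solution $\y^*(\x)$ is unique and differentiable in $\x$.
For all $\x,\z,\y$,
\[
\|\y-\y^*(\x)\|\le\kappa\|\nabla_\y g(\x,\y)\|,\qquad
\|\nabla_\y g(\x,\y)-\nabla_\y g(\z,\y)\|\le L_{g_y}\|\x-\z\|.
\]
\end{assumption}

\begin{assumption}[LL Approximation]\label{as:approx}
The response used in sweep $t$ satisfies $\|\bar\y(\x)-\y^*(\x)\|\le\delta_t$ for all $\x$.
Its Jacobian is $L_y$-Lipschitz and has norm at most $B_y$.
\end{assumption}

The map $\bar\y$, and with it $\bar\ell$, may change between sweeps. We suppress this in the notation.

\begin{assumption}[Stochastic Gradients]\label{as:noise}
The estimates of $\nabla_\x f$ and $\nabla_\y f$ are unbiased, with variances at most $\sigma_{f_x}^2$ and $\sigma_{f_y}^2$.
The sampled responses are differentiable, and
$\E\|\partial_j\bar\y(\x;\mathcal B^y)-\partial_j\bar\y(\x)\|^2\le\sigma_y^2$ for all $\x$ and $j$.
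The sampling obeys three conventions:
(a)~the two responses in $\widehat q_t^j$ use the same batch;
(b)~this batch is independent of the batch for $\widehat v_t^j$;
(c)~$\E_t\widehat\bh_t=\bh_t$.
\end{assumption}

In~\cite{qkl}, conventions (a)--(c) enter in the proof of Lemma~E.1 rather than in the assumption itself: (a) and (c) explicitly, and (b) where the expectation of a product is bounded by $\sigma_y^2\sigma_{f_y}^2$.
Given~(b), we have $\E_t\widehat h_t^j=a_t^j+\langle\E_t\widehat q_t^j,v_t^j\rangle$, so (c) holds whenever the sampled responses are unbiased.
Appendix~\ref{app:needed} shows that the results fail if~\eqref{eq:lip2} or any one of (a)--(c) is omitted.
In the deterministic setting, Assumption~\ref{as:noise} holds trivially with zero variances.

\subsection{Main Convergence Results}

Define
\begin{gather*}
L_l=L_f(1+\kappa L_{g_y}),\qquad
K=\min\{d_u,2\}\,L_l+\tfrac12B_{f_y}L_y,\\
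\sigma^2=\sigma_{f_x}^2+B_{f_y}^2\sigma_y^2+B_y^2\sigma_{f_y}^2+\sigma_y^2\sigma_{f_y}^2.
\end{gather*}

\begin{theorem}[Both Settings]\label{thm:main}
Suppose that Assumptions~\ref{as:ul}--\ref{as:noise} hold and that $\alpha>0$ satisfies
$\theta\triangleq\alpha L_l+\frac43\alpha^2K^2\le1$.
Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\ell(\x_t)\|^2
\le\frac{2(\ell(\x_0)-\ell^*)+\alpha\|\bh_0-\nabla\ell(\x_0)\|^2}{\alpha T}
+\frac{4d_uL_f^2}{T}\sum_{t=1}^{T-1}\delta_t^2+3\theta d_u\sigma^2.
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the proof.
Since $K\le2L_l+\frac12B_{f_y}L_y$, the step size can be chosen independently of both dimensions.
The step sizes allowed in~\cite[Theorem~D.4]{qkl} for the deterministic setting are exactly those with
\begin{equation}\label{eq:range}
\alpha L_l\le\frac1{4\sqrt{d_u}},\qquad \alpha B_{f_y}L_y\le\frac1{\sqrt{2d_l}},
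\end{equation}
and the threshold for the stochastic setting~\cite[Theorem~E.4]{qkl} is smaller by a factor $\sqrt2$.
The next statement therefore contains both original theorems.

\begin{corollary}[Theorems 4.6 and 4.8 of~\cite{qkl}]\label{cor:qkl}
Under Assumptions~\ref{as:ul}--\ref{as:noise}, every $\alpha>0$ satisfying~\eqref{eq:range} gives~\eqref{eq:main}, and hence
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\ell(\x_t)\|^2
=\mathcal O\bigg(\frac{\Delta_0}{T\alpha}+\frac{d_u}{T}\sum_{t=0}^{T-1}\delta_{t+1}^2
+\alpha d_u\big(\sigma_{f_x}^2+\sigma_y^2+\sigma_{f_y}^2+\sigma_y^2\sigma_{f_y}^2\big)\bigg),
\]
where $\Delta_0=\ell(\x_0)-\ell^*+\|\bh_0-\nabla\ell(\x_0)\|^2$ and the implied constant is independent of $T$, $\alpha$, $d_u$ and $d_l$.
In the deterministic setting, Assumptions~\ref{as:ul}--\ref{as:approx} give the same bound without the expectation and the last term.
\end{corollary}

If $\sum_t\delta_t^2<\infty$, and in particular if $\delta_t$ decays geometrically, the deterministic rate is $\mathcal O(T^{-1})$ for fixed $\alpha$, and the stochastic rate is $\mathcal O(T^{-1/2})$ for $\alpha=\Theta(T^{-1/2})$.
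These are Corollaries~4.7 and~4.9 of~\cite{qkl}.

Nothing is lost in the constants.
The first two terms of~\eqref{eq:main} are those reached at the end of the proofs in~\cite{qkl}, without the summand $\delta_T^2$.
The coefficient of $d_u\sigma^2$ there is
$8\alpha L_l+32d_u\alpha^2L_l^2+4d_l\alpha^2B_{f_y}^2L_y^2$,
while here it is
$3\theta\le3\alpha L_l+32\alpha^2L_l^2+2\alpha^2B_{f_y}^2L_y^2$.

\section{Conclusion}

Seen from the previous iterate, \alg{} is a delayed gradient method whose error in each coordinate is controlled by that coordinate of the last step and by the accuracy of the oracle.
This estimate, a variance bound and one summation prove the deterministic and stochastic theorems of~\cite{qkl} together, for a range of step sizes that does not shrink with the dimensions.

\appendix

\section{Discussion}

The proofs in Appendices~\ref{app:lemmas} and~\ref{app:proof} do not use this appendix.

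\subsection{Necessity of the Conventions}\label{app:needed}

Take $d_u=d_l=1$, $f=x^2/2+y$, $g=y^2/2$ and a small $\alpha>0$.
Then $y^*=0$, $\ell'(x)=x$, and the quantity to be bounded is $A_T=\frac1T\sum_{t<T}\E x_t^2$.

\emph{Without~\eqref{eq:lip2}.}
Let $\bar y(x)=\epsilon^2\phi(x/\epsilon)$, where $\phi$ is smooth, has compact support, and equals the identity on $[-1,1]$.
As $\epsilon\to0$, we may take $\delta_t=\mathcal O(\epsilon^2)$, and all other constants stay bounded.
From $x_{-1}=\epsilon$ and $x_0=0$, the iterates are $x_t=-\epsilon(1-(1-\alpha)^t)$.
Thus $A_T\to\epsilon^2$, whereas the bound would give $\mathcal O(\epsilon^4)$.

In the remaining examples $\bar y=0$ and $\delta_t=0$, the variables $\xi,\xi'$ are independent uniform signs, and estimates that are not mentioned are exact.

\emph{Without (a).}
Let the two sampled responses be the constant maps $\xi$ and $\xi'$.
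Then $\sigma=0$, so the bound would force $\E x_t^2\to0$ and hence $\E s_t^2\to0$.
But $\widehat h_t=x_t+(\xi-\xi')/s_t$, so $\E x_{t+1}^2\ge2\alpha^2\E s_t^{-2}\ge2\alpha^2/\E s_t^2$, a contradiction.

\emph{Without (b).}
Let $Z$ be integer-valued and independent of the signs, with $\E Z^2<\infty$ and $\E Z^4=\infty$.
Take the sampled response $\xi Zx$ and $\widehat v_t=1+\xi'Z$.
Then $\widehat h_t=x_t+\xi Z+\xi\xi'Z^2$ is unbiased, but $\E x_1^2=\infty$.

\emph{Without (c).}
Take the sampled response $x$, so that $\sigma_y=1$ and $\widehat h_t=x_t+1$.
Then $A_T\to1$, whereas the bound would give $\mathcal O(\alpha)$.

In these three examples, set $x_{-1}=0$.
For each of the countably many finite noise histories, $s_t$ is a rational function of $x_0$ that is unbounded as $x_0\to\infty$.
Hence all $s_t$ are nonzero for all but countably many $x_0$.

\subsection{Extension to a Dimension-Free Error Floor}

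If the Lipschitz condition of~\cite{qkl} on the total gradient is also applied along $\bar\y$, then $\nabla\bar\ell$ is Lipschitz with constant $\bar L=L_f(1+B_y)$.
Inequality~\eqref{eq:secant} below then gives
$|h_t^j-\partial_j\bar\ell(\x_{t-1})|\le(\bar L+\frac12B_{f_y}L_y)|s_t^j|$.
Taking norms first and using~\eqref{eq:lip2} only once, at $\x_{t-1}$, we obtain
\[
\|\bh_t-\nabla\ell(\x_t)\|\le K'\|\x_t-\x_{t-1}\|+L_f\delta_t,\qquad
K'=L_l+\bar L+\tfrac12B_{f_y}L_y.
\]
With this in place of Lemma~\ref{lem:bias}, Theorem~\ref{thm:main} holds with $K'$ in place of $K$ and without the factor $d_u$ in front of $\sum_t\delta_t^2$.
The price is that the step-size condition now involves $B_y$.

\section{Supporting Lemmas}\label{app:lemmas}

Fix $t$ and $j$, write $\widetilde\x,s,a,v,q$ for $\widetilde\x_t^j,s_t^j,a_t^j,v_t^j,q_t^j$, and abbreviate the estimates likewise.
Since $\x_{t-1}=\widetilde\x+s\e_j$, the fundamental theorem of calculus gives
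\begin{equation}\label{eq:avg}
q=\int_0^1\partial_j\bar\y(\widetilde\x+\rho s\e_j)\,d\rho.
\end{equation}

\begin{lemma}[Bias]\label{lem:bias}
Under Assumptions~\ref{as:ul}--\ref{as:approx}, $\nabla\ell$ is $L_l$-Lipschitz, and
\[
\|\bh_t-\nabla\ell(\x_t)\|\le K\|\x_t-\x_{t-1}\|+\sqrt{d_u}\,L_f\delta_t.
\]
\end{lemma}

\begin{proof}
Because $\nabla_\y g(\z,\y^*(\z))=0$, Assumption~\ref{as:ll} gives
\[
\|\y^*(\z)-\y^*(\x)\|\le\kappa\|\nabla_\y g(\x,\y^*(\z))\|\le\kappa L_{g_y}\|\x-\z\|,
\]
and the first claim follows from~\eqref{eq:lip1}.
By the chain rule and~\eqref{eq:avg},
\begin{equation}\label{eq:secant}
|h_t^j-\partial_j\bar\ell(\widetilde\x)|
=|\langle q-\partial_j\bar\y(\widetilde\x),v\rangle|
\le B_{f_y}\int_0^1L_y\rho|s|\,d\rho=\tfrac12B_{f_y}L_y|s|.
\end{equation}
By~\eqref{eq:lip2}, replacing $\bar\ell$ with $\ell$ costs at most $L_f\delta_t$.
If $d_u=1$, then $\widetilde\x=\x_t$ and we are done.
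Otherwise, use $\|\widetilde\x-\x_{t-1}\|=|s_t^j|$ to get
\[
|h_t^j-\partial_j\ell(\x_{t-1})|\le\big(L_l+\tfrac12B_{f_y}L_y\big)|s_t^j|+L_f\delta_t.
\]
Take the Euclidean norm over $j$, recalling that $(s_t^j)_j=\x_{t-1}-\x_t$, and add
$\|\nabla\ell(\x_{t-1})-\nabla\ell(\x_t)\|\le L_l\|\x_t-\x_{t-1}\|$.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
Under Assumptions~\ref{as:ul}--\ref{as:noise}, $\E_t\|\widehat\bh_t-\bh_t\|^2\le3d_u\sigma^2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:avg}, $\|q\|\le B_y$.
By convention~(a), formula~\eqref{eq:avg} also holds for $\widehat q$ with the sampled response,\footnote{Assumption~\ref{as:noise} and Tonelli's theorem make the sampled derivative almost surely integrable on the segment, and an everywhere differentiable function with integrable derivative obeys the fundamental theorem of calculus~\cite[Theorem~7.21]{rudin}.}
so Jensen's inequality gives $\E_t\|\widehat q-q\|^2\le\sigma_y^2$.
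Now
\[
\widehat h_t^j-h_t^j=(\widehat a-a)+\langle\widehat q-q,\widehat v\rangle+\langle q,\widehat v-v\rangle.
\]
The three terms have conditional second moments at most
$\sigma_{f_x}^2$, $\sigma_y^2(B_{f_y}^2+\sigma_{f_y}^2)$ and $B_y^2\sigma_{f_y}^2$, where the middle bound uses~(b).
These add up to $\sigma^2$, so $\E_t(\widehat h_t^j-h_t^j)^2\le3\sigma^2$.
Sum over $j$.
\end{proof}

\section{Theoretical Analysis for \alg{} in Both Settings}\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By the two lemmas and induction on $t$, the vectors $\x_t$, $\bh_t$ and $\widehat\bh_t$ are square integrable.
As $\ell$ grows at most quadratically, all expectations below are finite.

Since $\nabla\ell$ is $L_l$-Lipschitz, we have the usual inequality~\cite[Lemma~1.2.3]{nesterov}
\[
\ell(\x_{t+1})\le\ell(\x_t)-\alpha\langle\nabla\ell(\x_t),\widehat\bh_t\rangle+\tfrac12\alpha^2L_l\|\widehat\bh_t\|^2.
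\]
Take expectations, and use~(c) and $2\langle u,w\rangle=\|u\|^2+\|w\|^2-\|u-w\|^2$:
\begin{equation}\label{eq:step}
\E\|\nabla\ell(\x_t)\|^2\le\frac2\alpha\E\big[\ell(\x_t)-\ell(\x_{t+1})\big]
+\E\|\bh_t-\nabla\ell(\x_t)\|^2+\alpha L_l\E\|\widehat\bh_t\|^2-\E\|\bh_t\|^2.
\end{equation}
For $t\ge1$, Lemma~\ref{lem:bias} and $(b+c)^2\le\frac43b^2+4c^2$ give
\[
\|\bh_t-\nabla\ell(\x_t)\|^2\le\tfrac43\alpha^2K^2\|\widehat\bh_{t-1}\|^2+4d_uL_f^2\delta_t^2.
\]
Insert this in~\eqref{eq:step} and sum over $t$:
\begin{align*}
\sum_{t=0}^{T-1}\E\|\nabla\ell(\x_t)\|^2
\le{}&\frac2\alpha\big(\ell(\x_0)-\ell^*\big)+\|\bh_0-\nabla\ell(\x_0)\|^2+4d_uL_f^2\sum_{t=1}^{T-1}\delta_t^2\\
&+\sum_{t=0}^{T-1}\big(\theta\,\E\|\widehat\bh_t\|^2-\E\|\bh_t\|^2\big).
\end{align*}
By~(c) and Lemma~\ref{lem:var}, $\E\|\widehat\bh_t\|^2\le\E\|\bh_t\|^2+3d_u\sigma^2$.
Since $\theta\le1$, each term of the last sum is at most $3\theta d_u\sigma^2$.
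Dividing by $T$ gives~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:qkl}}

\begin{proof}
As $\min\{d_u,2\}\le\sqrt{2d_u}$, condition~\eqref{eq:range} gives $\alpha L_l\le\frac14$ and
$\alpha K\le\frac{\sqrt2}{4}+\frac1{2\sqrt2}=\frac1{\sqrt2}$.
Hence $\theta\le\frac14+\frac23<1$, and Theorem~\ref{thm:main} applies.
Moreover, $\frac43\alpha K\le1$, so $\theta\le\alpha(L_l+K)\le\alpha(3L_l+\frac12B_{f_y}L_y)$.
Finally, the first term of~\eqref{eq:main} is at most $\max\{2,\frac1{4L_l}\}\,\Delta_0/(T\alpha)$.
(If $L_l=0$, then $\ell$ is affine and bounded below, so $\nabla\ell=0$ and there is nothing to prove.)
The deterministic statement is the case $\sigma=0$.
\end{proof}

\end{document}
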